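\documentclass[12pt]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Consumption and insurance under unhedgeable real rates]
{Optimal investment, consumption and life insurance with exponential utility
under unhedgeable real interest rates. An FBSDE approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

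\begin{document}

\begin{abstract}
We solve the investment, consumption and life insurance problem with exponential
utility in a non-Markovian jump-diffusion market where real interest rate risk
and mortality risk need not be hedgeable. The real rate and the income may be
unbounded if they have all exponential moments. Jumps of returns and the
discount and insurance coefficients are bounded, no asset is redundant,
portfolios lie in a closed convex set containing zero, and consumption and
premiums are unconstrained. The problem leads to a fully coupled
quadratic-exponential forward-backward stochastic differential equation (FBSDE)
with jumps. We show that it has a unique solution, in a class defined by uniform
integrability conditions, if and only if there is a strictly positive state
price density with finite entropy and finite constraint penalty. This solution
gives the unique optimal strategy. The value function is then exponential-affine
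in wealth if and only if a life annuity can be replicated in arbitrary long and
short quantities. For a Gaussian real rate and bounded portfolios, under growth
conditions on the other coefficients, optimal initial consumption is asymptotic
to an explicit multiple of $(\ln x)^2$ as the wealth $x$ tends to infinity.
\end{abstract}

\maketitle

\section{Introduction}

A wage earner who saves for retirement and insures against early death is
exposed for decades to changes in the real interest rate and in the price of
insurance. These risks can seldom be hedged in full. The joint choice of
portfolio, consumption and life insurance goes back to Richard \cite{Richard};
see also Pliska and Ye \cite{PY} and, for power utility in a complete market
with random coefficients, Shen and Wei \cite{SW}.

Guambe and Kufakunesu \cite{GK} study this problem under inflation, with jumps,
independent Brownian motions and compact constraints. For exponential utility,
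their Theorem~3.1 states that the value function is $-\exp(-\delta(x-Y_t))$,
where $Y$ solves a backward stochastic differential equation (BSDE). The
generator of that equation contains the term $(1-r_t)X_t$, where $r$ is the real
rate and $X$ is the optimal wealth, and $X$ in turn depends on $Y$. The equation
is therefore a fully coupled forward-backward system, and the results on BSDEs
invoked there do not give its solvability. The formula for the value also needs
a correction, even for constant coefficients (see the remark in
Section~\ref{sec:wealth}).

The BSDE method of Hu, Imkeller and M\"uller \cite{HIM} was extended to jumps by
Morlais \cite{Morlais} and to unbounded data by Hu, Liang and Tang \cite{HLT}.
The closest results on exponential utility of consumption are those of Cheridito
and Hu \cite{CH}, for a constant interest rate, of Hu, Shi and Xu \cite{HSX},
for regime switching markets with bounded random coefficients, and of Weston and
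\v{Z}itkovi\'c \cite{WZ}, where an annuity is traded. In these settings the value
function is exponential-affine in wealth, so wealth drops out of the backward
equation. Coupled systems for general utilities of terminal wealth were
introduced by Horst et al.\ \cite{HHIRZ} and studied further by Fromm and
Imkeller \cite{FI} and, with a Poisson process, by Santacroce, Siri and
Trivellato \cite{SST}. For exponential utility those systems decouple. The
consumption duality of Karatzas and \v{Z}itkovi\'c \cite{KZ} concerns utilities
on the half-line.

We solve the exponential problem without assuming that wealth drops out. Under
assumptions (A1)--(A3) below, we obtain three results.
\begin{enumerate}
\item The coupled system has a unique regular solution, on any finite horizon, if
and only if a strictly positive state price density with finite entropy and
finite penalty exists. The solution gives the optimal strategy and the value
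(Theorem~\ref{thm:main}). The real rate may be unbounded and unhedgeable, the
jumps may have infinite activity and the constraint set may be unbounded. The
Brownian motions may be correlated, a case left open in \cite{GK}.
\item In that case, the value function is exponential-affine if and only if a life
annuity can be replicated in arbitrary long and short quantities
(Theorem~\ref{thm:wealth}). Sufficiency is the mechanism behind
\cite{CH,HSX,WZ}. Necessity shows that, in our setting, their form of the value
function extends no further.
\item For a Gaussian real rate and bounded portfolios, under growth conditions on
the other coefficients, optimal initial consumption is asymptotic to
$(\ln x)^2/(2\delta v)$, where $v$ is the largest variance of the integrated
rate (Theorem~\ref{thm:gauss}). So it can be very far from affine.
\end{enumerate}

We need the portfolio constraint to be convex and to contain zero, whereas
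\cite{GK,CH,HSX} allow non-convex sets. As in the formulas for the optimal
controls in \cite[Theorem~3.1]{GK}, consumption, premiums and wealth are not
restricted in sign or size. Power utility is not considered.

Several tools come from earlier work. The support function of the constraint is
used as in Cvitani\'c and Karatzas \cite{CK} and F\"ollmer and Kramkov \cite{FK}.
Duality in an Orlicz space follows Biagini and Frittelli \cite{BF}. Admissibility
through densities of finite entropy, and the pasting argument which verifies it,
follow Delbaen et al.\ \cite{six} and Schachermayer \cite{Sch}. Deriving a
forward-backward system from marginal utility is the idea of \cite{HHIRZ}. With
an unbounded rate, discounting need not preserve finite entropy. We therefore
work with undiscounted state price densities, which are not required to define
martingale measures.

Section~2 describes the market and the problem. Section~3 introduces the
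forward-backward system and proves the three results. Section~4 concludes.

\section{Model formulation}

Fix $T<\infty$. Let $W$ be an $n$-dimensional Brownian motion and $N$ an
independent Poisson random measure on $[0,T]\times(\R\setminus\{0\})$ with
compensator $dt\,\nu(dz)$, where $\nu$ is $\sigma$-finite. Let $\tilde N$ be the
compensated measure. The filtration $(\mathcal F_t)$ is the usual augmentation of
the one generated by $W$ and $N$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$.
Integrals against $N$ and $\tilde N$ are written $g*N$ and $g*\tilde N$. The
abbreviation a.e.\ refers to $dt\otimes\mathbb P$, and $K$ is a positive constant
which may change from line to line.

The real money account pays the rate $r$. The excess returns of $d$ risky assets are
\[
R=\int_0^\cdot\mu_t\,dt+\int_0^\cdot\sigma_t\,dW_t+\gamma*\tilde N .
\]
The wage earner has income rate $w$, discount rate $\varrho$ and force of
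mortality $\lambda$. The premium-insurance ratio is $\eta$. All coefficients are
predictable, and the following assumptions hold throughout.
\begin{itemize}
\item[(A1)] $\gamma$ is bounded. The matrix
$\Sigma=\sigma\sigma^\top+\int\gamma\gamma^\top d\nu$ is positive definite a.e.,
and $\int_0^T(|\mu_t|+|\Sigma_t|)\,dt<\infty$ a.s.
\item[(A2)] $\lambda,\eta>0$, the processes $\varrho$, $\lambda$, $\eta$ and
$\eta\ln(\lambda/\eta)$ are bounded, and
\[
\E\int_0^Te^{a(|r_t|+|w_t|)}\,dt<\infty\qquad\text{for all }a>0.
\]
\item[(A3)] The constraint $\cQ_t(\omega)\subset\R^d$ is a predictable set-valued
process whose values are closed, convex and contain $0$.
\end{itemize}
We write $s_t(b)=\sup_{\theta\in\cQ_t}\theta\cdot b\in[0,\infty]$ for the support
function.

\begin{remark}
The market of \cite{GK} has three risky assets: a real zero coupon bond, an
inflation-linked account and a share. In the notation of that paper the rows of
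$\sigma$ are $(b_r,\sigma_I,0)$, $(0,\sigma_I,0)$ and $(0,0,\sigma_S)$, with
$b_r,\sigma_I,\sigma_S\neq0$. A nonsingular correlation matrix is included by
multiplying $\sigma$ on the right by its square root. The real rate comes from a
jump-diffusion forward curve and is in general unbounded. If the initial curve,
the coefficients and their $\nu$-integrals in \cite{GK} are bounded, then
$\sup_t\E e^{a|r_t|}<\infty$ for all $a$, and $|\mu|\le K(1+|r|)$.
\end{remark}

A \emph{portfolio} is a predictable $R$-integrable process $\theta$ of invested
amounts with $\theta\in\cQ$ a.e. A \emph{strategy} $(\theta,c,p)$ consists of a
portfolio and of optional consumption and premium rates with
$\int_0^T(|c|+|p|)\,dt<\infty$. The wealth and the legacy are
\[
dX=(rX+w-c-p)\,dt+\theta\cdot dR,\quad X_0=x\in\R,\qquad \ell=X+p/\eta .
\]
Let $\delta>0$ and $D_t=\exp(-\int_0^t(\varrho+\lambda)\,du)$. As in \cite{GK}, the
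performance functional is
\[
J(\theta,c,p)=-\E\Bigl[\int_0^TD_t\bigl(e^{-\delta c_t}
+\lambda_te^{-\delta\ell_t}\bigr)dt+D_Te^{-\delta X_T}\Bigr].
\]

Consumption and insurance can be merged into one control. Put
\[
k=r+\eta,\qquad m=1+\eta,\qquad \bar w=w-\frac\eta\delta\ln\frac\lambda\eta,
\qquad B_t=e^{-\int_0^tk\,du},
\]
and, for an optional process $f$,
\[
\av{f}=\E\Bigl[\int_0^Tf_tm_t\,dt+f_T\Bigr].
\]
This is the integral of $f$ against a finite measure. Given a strategy, define
$C$ by $mC=c+\eta\ell-\frac\eta\delta\ln\frac\lambda\eta$ on $[0,T)$ and
$C_T=X_T$. Then
\begin{equation}\label{wealth}
dX=(kX+\bar w-mC)\,dt+\theta\cdot dR,\qquad X_0=x,\qquad X_T=C_T .
\end{equation}
By strict convexity, $e^{-\delta c}+\lambda e^{-\delta\ell}\ge me^{-\delta C}$,
with equality if and only if
\begin{equation}\label{split}
c=C,\qquad p=\eta\Bigl(C-X+\frac1\delta\ln\frac\lambda\eta\Bigr).
\end{equation}
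Hence $J\le-I(C)$, where $I(C)=\av{De^{-\delta C}}$. Conversely, any solution
$(\theta,C,X)$ of \eqref{wealth} gives through \eqref{split} a strategy with
wealth $X$ and $J=-I(C)$.

We call a process \emph{dominated} if its absolute value is bounded by a
martingale on $[0,T]$. Such a process is of class (D). We use two standard facts.
\begin{itemize}
\item[(F1)] Every local martingale has the form
$M_0+\int\alpha\cdot dW+\upsilon*\tilde N$ with predictable integrands satisfying
$\int_0^T(|\alpha|^2+\int\upsilon^2\wedge|\upsilon|\,d\nu)\,dt<\infty$
\cite[III.4.34, II.1.33]{JS}. In particular $\upsilon\in L^1(\nu)+L^2(\nu)$ a.e.
\item[(F2)] A semimartingale $S$ is a $\sigma$-supermartingale if
$\int\one_{\cO_j}dS$ is a local supermartingale for some predictable sets
$\cO_j\uparrow[0,T]\times\Omega$. One defines $\sigma$-martingales and
$\sigma$-submartingales likewise. A nonnegative $\sigma$-supermartingale is a
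supermartingale \cite[Proposition~3.1]{Kallsen}, and hence so is one that is
bounded below by a martingale. A nonnegative $\sigma$-martingale is a local
martingale \cite{AS}.
\end{itemize}

Let $H\ge0$ be c\`adl\`ag and adapted, and suppose that
$M^H=H+\int_0^\cdot kH\,dt$ is a local martingale. Equivalently, $H/B$ is a local
martingale, so $H$ stays at zero once it gets there. If $(\alpha,\upsilon)$ are
the integrands of $M^H$, we set
\[
b^H=H_-\mu+\sigma\alpha+\int\gamma\upsilon\,d\nu .
\]
By (A1) and (F1), $\int_0^T|b^H|\,dt<\infty$. For a solution of \eqref{wealth}, let
\[
S^H_t=H_tX_t+\int_0^tH(mC-\bar w)\,du .
\]
The product rule gives
$dS^H=X_-dM^H+H_-\theta\cdot dR+d[M^H,\int\theta\cdot dR]$. Therefore
\begin{equation}\label{parts}
dS^H=\theta\cdot b^H\,dt+d(\text{local martingale})
\qquad\text{on each set }\{|\theta|\le j\}.
\end{equation}

The set $\cH$ of \emph{state price densities with finite entropy and finite
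penalty} consists of those $H$ for which
\begin{equation}\label{defH}
\av{H\ln^+H}<\infty,\qquad M^H\text{ is a martingale},\qquad
\E\int_0^Ts(b^H)\,dt<\infty .
\end{equation}
It is a convex cone. We often use Young's inequality
\begin{equation}\label{young}
ab\le a\ln^+a+e^b,\qquad a\ge0,\ b\in\R .
\end{equation}
Together with (A2) it shows that $\E\int_0^T(|k|+|\bar w|)H\,dt<\infty$ whenever
$\av{H\ln^+H}<\infty$. In particular every $H\in\cH$ is dominated.

A strategy is \emph{admissible} if $HX$ is bounded below by a martingale for each
$H\in\cH$. Every strategy whose wealth is bounded below is admissible. The
problem is to find
\[
V(x)=\sup\{J(\theta,c,p):(\theta,c,p)\text{ admissible},\ X_0=x\}.
\]

Our solvability condition will be that $\cH$ contains a strictly positive process.
Here are two sufficient conditions. By Jensen's inequality and (A2),
$\exp\int_0^T|k|\,dt$ has all moments. So $B\in\cH$ if $\cQ$ is uniformly bounded
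and $\E\int_0^T|\mu|^2dt<\infty$. This covers the market in the remark above with
compact constraints. For general $\cQ$ it is enough to have a bounded market
price of risk:
\begin{itemize}
\item[(P)] There are predictable $\varphi^0$ and $\psi^0>-1$ such that
$|\varphi^0|$, $\int(\psi^0)^2d\nu$ and
$s(\mu+\sigma\varphi^0+\int\gamma\psi^0d\nu)$ are bounded.
\end{itemize}
Indeed, the stochastic exponential
$L^0=\mathcal E(\int\varphi^0\cdot dW+\psi^0*\tilde N)$ then satisfies
$\E_t[(L^0_u/L^0_t)^2]\le K$ for $t\le u$. Hence $H^0=BL^0$ has
$\sup_tH^0_t\in L^{3/2}$ and $s(b^{H^0})\le KH^0_-$, which gives $H^0\in\cH$.

\section{The FBSDE approach to optimal investment, consumption and insurance}

Let $\chi(y)=y\one_{\{|y|\le1\}}$. For $Z\in\R^n$ and a function $\Upsilon$ with
\begin{equation}\label{domain}
\int(\Upsilon^2\wedge1)\,d\nu+\int_{\{\Upsilon>1\}}e^{\delta\Upsilon}d\nu<\infty,
\end{equation}
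define
\[
\Lambda_t(\theta,Z,\Upsilon)=\frac\delta2|\sigma_t^\top\theta-Z|^2-\theta\cdot\mu_t
+\int\Bigl[\frac{e^{\delta(\Upsilon-\theta\cdot\gamma_t)}-1}{\delta}
-\chi(\Upsilon)+\theta\cdot\gamma_t\Bigr]d\nu .
\]
As $\gamma_t\in L^2(\nu)\cap L^\infty(\nu)$, this function is finite, convex and
differentiable in $\theta$. The generator is
\begin{align*}
h(t,x,y,Z,\Upsilon)={}&(1-r_t)x-(1+\eta_t)y-\bar w_t
+\frac{r_t+\eta_t-\varrho_t-\lambda_t}{\delta}\\
&+\inf_{\theta\in\cQ_t}\Lambda_t(\theta,Z,\Upsilon).
\end{align*}
We consider the system
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
dX_t&=[(r_t-1)X_t+(1+\eta_t)Y_t+\bar w_t]\,dt+\theta_t\cdot dR_t,\\
dY_t&=-h(t,X_t,Y_t,Z_t,\Upsilon_t)\,dt+Z_t\cdot dW_t\\
&\qquad+\int\chi(\Upsilon_t)\,\tilde N(dt,dz)
+\int(\Upsilon_t-\chi(\Upsilon_t))\,N(dt,dz),\\
\theta_t&\in\operatorname{arg\,min}_{\cQ_t}\Lambda_t(\cdot,Z_t,\Upsilon_t)
\ \text{ a.e.},\qquad X_0=x,\qquad Y_T=0 .
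\end{aligned}\right.
\end{equation}
In a solution, $X$ and $Y$ are c\`adl\`ag and adapted, $\theta$ is a portfolio,
$Z$ and $\Upsilon$ are predictable, \eqref{domain} holds a.e., and
$\int_0^T(|h|+|Z|^2+\int\Upsilon^2\wedge1\,d\nu)\,dt<\infty$. The truncation
$\chi$ avoids an integrability assumption on the large jumps of $Y$. When
$\Upsilon*\tilde N$ is defined, replacing $\chi$ by the identity everywhere gives
the same equation.

A solution is \emph{regular} if $X$ satisfies the admissibility condition and
\[
De^{-\delta(X-Y)}(1+|X|)\quad\text{is dominated.}
\]
For bounded data, Proposition~\ref{prop:path} describes this class by pathwise
inequalities.

\subsection{The optimal strategy}

Our main result is the following.

\begin{theorem}\label{thm:main}
Under \textup{(A1)--(A3)} the following are equivalent.
\begin{itemize}
\item[(i)] $\cH$ contains a strictly positive process.
\item[(ii)] The system \eqref{fbsde} has a regular solution for some $x\in\R$.
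\item[(iii)] The system \eqref{fbsde} has exactly one regular solution for every
$x\in\R$.
\end{itemize}
Suppose they hold, and let $(X,Y,Z,\Upsilon,\theta)$ be the regular solution. The
unique optimal strategy is
\begin{equation}\label{optimal}
\theta^*=\theta,\qquad c^*=X-Y,\qquad
p^*=\eta\Bigl(\frac1\delta\ln\frac\lambda\eta-Y\Bigr).
\end{equation}
The process $\hat H=De^{-\delta(X-Y)}$ belongs to $\cH$, and
\begin{equation}\label{value}
V(x)=-A_0\,e^{-\delta(x-Y_0)},\qquad
A_t=\frac1{\hat H_t}\E_t\Bigl[\int_t^T\hat H_um_u\,du+\hat H_T\Bigr].
\end{equation}
For each $t$, the largest conditional utility from time $t$ on, discounted to $t$,
among admissible strategies with $J>-\infty$ and wealth $X_t$ at time $t$, is
$-A_te^{-\delta(X_t-Y_t)}$. Finally, $V(x)$ is also the supremum of $J$ over the
strategies with bounded wealth.
\end{theorem}

The factor $A_t$ is the price, under $\hat H$, of a contract that pays at unit rate
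during life and pays one unit at death or at $T$, whichever comes first. We call
this contract the \emph{annuity}. Without jumps, completing the square in $\Lambda$
gives the portfolio explicitly, for any nonsingular correlation structure.

\begin{corollary}
Suppose that \textup{(i)} holds and $\nu=0$. Then $\sigma^\top\theta^*$ is the
projection of $Z+\delta^{-1}\sigma^\top(\sigma\sigma^\top)^{-1}\mu$ onto
$\sigma^\top\cQ$. If $\cQ=\R^d$, then
$\theta^*=(\sigma\sigma^\top)^{-1}(\mu/\delta+\sigma Z)$.
\end{corollary}

The proof of the theorem rests on four lemmas. For $H\in\cH$, set
\[
\beta_x(H)=xH_0+\E\int_0^T\bigl(H\bar w+s(b^H)\bigr)dt,\qquad
\Phi_x(H)=\delta\beta_x(H)+\av{H\ln(H/D)-H}.
\]
The functional $\beta_x$ is sublinear.

\begin{lemma}\label{lem:dual}
For $H\in\cH$ and an admissible strategy with $I(C)<\infty$, the process
$S^H-\int s(b^H)\,dt$ is a supermartingale, and $\av{HC}\le\beta_x(H)$. Moreover,
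$V(x)=\min_{\cH}\Phi_x$, and $V(x)$ equals the supremum of $J$ over strategies with
bounded wealth.
\end{lemma}

\begin{proof}
The process is a $\sigma$-supermartingale by \eqref{parts}. By \eqref{young} we have
$\av{HC^-}<\infty$, so admissibility shows that the process is bounded below by a
martingale. The first two claims follow from (F2). Next,
\begin{equation}\label{fenchel}
-De^{-\delta C}\le\delta HC+H\ln(H/D)-H,
\end{equation}
with equality if and only if $H=De^{-\delta C}$. Thus $V(x)\le\Phi_x(H)$ for all
$H\in\cH$.

Let $\mathbb M$ be the space of optional $f$ with $\av{e^{a|f|}}<\infty$ for all $a$.
With the Luxemburg norm it is a Banach space, and its dual consists of the optional
$H$ with $\av{|H|\ln^+|H|}<\infty$ \cite[Chapter~IV]{RR}. On $\mathbb M$ the
functional $I$ is finite, convex and bounded on a ball, hence continuous. Let
$\mathcal K$ be the set of $C\in\mathbb M$ for which \eqref{wealth} holds with some
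portfolio and a bounded $X$. It is convex. It is nonempty, since we may take
$\theta=0$, $X\equiv x$ and $mC=kx+\bar w$. By the Fenchel--Rockafellar theorem
\cite[Theorem~1.12]{Brezis}, there is an $H$ in the dual space with
\begin{equation}\label{FR}
-\inf_{\mathcal K}I=\delta\sup_{C\in\mathcal K}\av{HC}
+\sup_{f\in\mathbb M}\av{-De^{-\delta f}-\delta Hf}.
\end{equation}
The left side is finite, so both suprema are finite. Maximizing pointwise over
$|f|\le j$ and letting $j\to\infty$ shows that $H\ge0$ and that the second
supremum equals $\av{H\ln(H/D)-H}$.

Let $g$ be bounded and optional, and let $X'=\int_0^\cdot g\,dt$. Adding $X'$ to the
wealth adds $(kX'-g)/m$ to $C$ on $[0,T)$ and $X'_T$ to $C_T$. This operation
preserves $\mathcal K$. Since $g$ ranges over a vector space, finiteness of the first
supremum forces
\[
0=\E\Bigl[\int_0^TH(kX'-g)\,dt+H_TX'_T\Bigr]
=\E\int_0^Tg_t\Bigl(H_T+\int_t^TkH\,du-H_t\Bigr)dt .
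\]
So $H_t=\E_t[H_T+\int_t^TkH\,du]$ a.e. We choose the c\`adl\`ag version, for which
$M^H$ is a martingale.

Let $\theta^j$ be a predictable maximizer of $\theta\cdot b^H$ over
$\cQ\cap\{|\theta|\le j\}$. Then $0\le\theta^j\cdot b^H\uparrow s(b^H)$. Let $\tau$
be a stopping time such that $X=x+\int_0^{\cdot\wedge\tau}\theta^j\cdot dR$ and
$\int_0^\tau|b^H|\,dt$ are bounded. There is a localizing sequence of such times,
because $R$ has bounded jumps. With $mC=kX+\bar w$ and $C_T=X_T$, we have
$C\in\mathcal K$, and $S^H$ is dominated. By \eqref{parts},
\[
\av{HC}=xH_0+\E\int_0^TH\bar w\,dt+\E\int_0^\tau\theta^j\cdot b^H\,dt .
\]
Let $\tau\uparrow T$ and then $j\to\infty$. Monotone convergence gives $H\in\cH$ and
$\sup_{\mathcal K}\av{HC}\ge\beta_x(H)$. By \eqref{FR},
$\Phi_x(H)\le-\inf_{\mathcal K}I\le V(x)$, which completes the proof.
\end{proof}

\begin{lemma}\label{lem:foc}
Assume \textup{(i)}, and let $\hat H$ minimize $\Phi_x$. Then $\hat H$ is strictly
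positive, and $C=-\delta^{-1}\ln(\hat H/D)$ satisfies
\begin{equation}\label{foc}
\av{H|C|}<\infty,\quad\av{HC}\le\beta_x(H)\quad\text{for all }H\in\cH,
\qquad \av{\hat HC}=\beta_x(\hat H).
\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(y)=y\ln(y/D)-y$. For $H\in\cH$ and $\varepsilon>0$, minimality and the
sublinearity of $\beta_x$ give
\[
0\le\delta\beta_x(H)+\varepsilon^{-1}\av{\phi(\hat H+\varepsilon H)-\phi(\hat H)} .
\]
The difference quotients are integrable. As $\varepsilon\downarrow0$ they decrease
to $H\ln(\hat H/D)$, read as $0$ where $H=0$. By monotone convergence this limit is
integrable, and its integral is at least $-\delta\beta_x(H)$. Taking $H$ strictly
positive shows that $\hat H_T>0$ a.s. Since $\hat H/B$ is a nonnegative local
martingale, $\inf_t\hat H_t>0$ a.s. The equality in \eqref{foc} follows by
differentiating $a\mapsto\Phi_x(a\hat H)$ at $a=1$.
\end{proof}

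The next lemma constructs the portfolio. It does not require $C$ and $\hat H$ to be
related as in Lemma~\ref{lem:foc}, and we use this freedom in
Section~\ref{sec:wealth}.

\begin{lemma}\label{lem:hedge}
Let $\hat H\in\cH$ be strictly positive, and let $C$ be a c\`adl\`ag adapted process
satisfying \eqref{foc}. Define
\[
F^H_t=\int_t^T\bigl(H(mC-\bar w)-s(b^H)\bigr)du+H_TC_T,\qquad
X_t=\E_t[F^{\hat H}_t]/\hat H_t .
\]
Then $X$ solves \eqref{wealth} for a portfolio $\theta$ with
$\theta\cdot b^{\hat H}=s(b^{\hat H})$ a.e., and
\begin{equation}\label{super}
H_tX_t\ge\E_t[F^H_t],\qquad H\in\cH .
\end{equation}
In particular, the strategy is admissible and $\hat HX$ is dominated.
\end{lemma}

\begin{proof}
For each $H\in\cH$ the variable $\sup_t|F_t^H|$ is integrable. So the last sentence
follows from \eqref{super} and the definition of $X$. Condition \eqref{foc} says that
\begin{equation}\label{budget}
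\E F_0^H\le xH_0\quad(H\in\cH),\qquad \E F_0^{\hat H}=x\hat H_0 .
\end{equation}
Thus $X$ is a semimartingale with $X_0=x$ and $X_T=C_T$.

\emph{Step 1: proof of \eqref{super}.} Both sides vanish on $\{H_t=0\}$. Let
$\Omega'\in\mathcal F_t$ be an event on which $H_t>0$ and $\kappa=\hat H_t/H_t$ is
bounded. The process $H'=\hat H+\one_{\Omega'}\one_{[t,T]}(\kappa H-\hat H)$
satisfies \eqref{defH}, and $H'_0=\hat H_0$. By \eqref{budget},
$\E[\one_{\Omega'}(\kappa F^H_t-F^{\hat H}_t)]\le0$. As $\Omega'$ is arbitrary,
\eqref{super} holds for each $t$. By right continuity it holds for all $t$ at once.

\emph{Step 2: a pointwise inequality.} Write the integrands of $M^{\hat H}$ as
$\hat H_-(\varphi,\psi)$, where $\psi>-1$. Put $\hat b=b^{\hat H}/\hat H_-$, so that
$s(\hat b)<\infty$ a.e. For $H\in\cH$ let
\[
U^H=HX+\int_0^\cdot\bigl(H(mC-\bar w)-s(b^H)\bigr)dt .
\]
Then $U_0^H=xH_0$, $U^H_T=F^H_0$, and $U^{\hat H}$ is a martingale. Define
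$f^X=(\xi,\zeta)$ by writing the integrands of $U^{\hat H}$ as
\[
\hat H_-(\xi+X_-\varphi),\qquad \hat H_-\bigl((1+\psi)\zeta+X_-\psi\bigr).
\]
By the product rule, the continuous martingale part of $X$ is $\int\xi\cdot dW$.
Also, $X$ jumps only at the atoms $(t,z)$ of $N$, and the jump there is
$\zeta_t(z)$. Hence $\int(\zeta^2\wedge1)\,d\nu<\infty$ a.e. By (F1), $\psi$ and
$(1+\psi)\zeta$ lie in $L^1(\nu)+L^2(\nu)$ a.e.

A \emph{test pair} is a predictable $f=(a,g)$ with $a\in\R^n$ and
$g\in L^2(\nu)\cap L^\infty(\nu)$ a.e. If $f'=(a',g')$ is a test pair or equals
$f^X$, the quantities
\[
(f\,|\,f')=a\cdot a'+\int gg'(1+\psi)\,d\nu,\qquad
q(f)=\sigma a+\int\gamma g(1+\psi)\,d\nu
\]
are given by absolutely convergent integrals. We claim that every test pair satisfies
\begin{equation}\label{pointwise}
(f\,|\,f^X)\le s(\hat b+q(f))-s(\hat b)\qquad\text{a.e.}
\end{equation}

Suppose this fails on a predictable set $\cO$ of positive measure. After shrinking
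$\cO$, we may assume that the following are bounded on it:
\begin{gather*}
|a|,\quad \|g\|_{L^2(\nu)},\quad \|g\|_{L^\infty(\nu)},\quad |\varphi|,\quad|\xi|,
\quad s(\hat b),\quad s(\hat b+q(f)),\\
\int|g|\bigl(|\psi|+(1+\psi)|\zeta|\bigr)d\nu .
\end{gather*}
Replace $f$ by $\varepsilon\one_\cO f$, with $\varepsilon\in(0,1]$ so small that
$|g|\le1/2$. By convexity of $s$, \eqref{pointwise} still fails on $\cO$. Let
\[
\mathcal L=\mathcal E\Bigl(\int a\cdot dW+g*\tilde N
-\int\Bigl(a\cdot\varphi+\int g\psi\,d\nu\Bigr)dt\Bigr)>0 .
\]
We cut off $f$ and $\cO$ after the first time at which $\mathcal L$ exceeds a large
constant. Then $\mathcal L$ is bounded and $\cO$ still has positive measure.

Put $H=\hat H\mathcal L$. By the product formula for stochastic exponentials, $M^H$
is a local martingale with integrands $H_-(\varphi+a,\ \psi+g(1+\psi))$. Hence
$b^H=H_-(\hat b+q(f))$. Since $H\le K\hat H$, the entropy of $H$ is finite and $M^H$
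is dominated. Also $s(b^H)\le K(s(b^{\hat H})+\hat H_-)$. Thus $H\in\cH$, and $U^H$ is
dominated. The product rule applied to $\mathcal L\cdot(\hat HX)$ gives
\[
dU^H=H_-\bigl[(f\,|\,f^X)-s(\hat b+q(f))+s(\hat b)\bigr]dt
+d(\text{local martingale}).
\]
The drift is positive on $\cO$ and zero elsewhere. Localizing and using domination,
we get $\E F_0^H=\E U^H_T>xH_0$. This contradicts \eqref{budget} and proves
\eqref{pointwise}.

\emph{Step 3: the portfolio.} For a predictable $\R^d$-valued $y$, let
$\iota(y)=(\sigma^\top y,\,y\cdot\gamma)$. This is a test pair. We have
$(f\,|\,\iota(y))=y\cdot q(f)$ and $q(\iota(y))=\hat\Sigma y$, where
\[
\hat\Sigma=\sigma\sigma^\top+\int\gamma\gamma^\top(1+\psi)\,d\nu
\]
is positive definite by (A1). Define
$\theta=\hat\Sigma^{-1}(\sigma\xi+\int\gamma\zeta(1+\psi)\,d\nu)$. Then
$(\iota(y)\,|\,f^X)=y^\top\hat\Sigma\theta$, so the residual
$(\xi',\zeta')=f^X-\iota(\theta)$ is orthogonal to every $\iota(y)$.

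Consider the test pairs
\[
f_0=\bigl(\xi',\ \operatorname{sgn}(\zeta')(|\zeta'|\wedge1)\bigr),\qquad
f=f_0-\iota\bigl(\hat\Sigma^{-1}q(f_0)\bigr).
\]
Since $q(f)=0$, inequality \eqref{pointwise} gives
\[
0\ge(f\,|\,f^X)=\bigl(f_0\,|\,(\xi',\zeta')\bigr)
=|\xi'|^2+\int(|\zeta'|^2\wedge|\zeta'|)(1+\psi)\,d\nu .
\]
Hence $\xi=\sigma^\top\theta$ and $\zeta=\theta\cdot\gamma$.

Taking $f=\iota(\hat\Sigma^{-1}y)$ in \eqref{pointwise} gives
$\theta\cdot y\le s(\hat b+y)-s(\hat b)\le s(y)$ for every predictable $y$. Let
$\bar\theta$ be the projection of $\theta$ onto $\cQ$, and take $y=\theta-\bar\theta$.
Then $s(y)=\bar\theta\cdot y$, so $|y|^2\le0$ and $\theta\in\cQ$. The choice
$y=-\hat b$ gives $\theta\cdot\hat b\ge s(\hat b)$, and hence
$\theta\cdot\hat b=s(\hat b)$.

\emph{Step 4: the wealth equation.} Let
$\tilde X=X-x-\int(kX+\bar w-mC)\,dt$ and $\cO_j=\{|\theta|\le j\}$. By Step~3, the
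semimartingale
\[
E^j=\int\one_{\cO_j}d\tilde X-\int\one_{\cO_j}\theta\cdot dR
\]
has no jumps and no continuous martingale part. So it is continuous and of finite
variation. Since $\theta\cdot\hat b=s(\hat b)$, the computation leading to
\eqref{parts} shows that $\int\one_{\cO_j}dU^{\hat H}$ is a local martingale plus
$\int\hat H\,dE^j$. As $U^{\hat H}$ is a martingale, $E^j=0$. Thus
$\int\one_{\cO_j}\theta\cdot dR$ converges to $\tilde X$ in the semimartingale
topology. This means that $\theta$ is $R$-integrable with integral $\tilde X$
\cite{CMS}.
\end{proof}

\begin{lemma}\label{lem:ito}
Let $(\theta,C,X)$ solve \eqref{wealth}, with $\theta$ a portfolio and $C$ a
semimartingale. Put $Y=X-C$ and $H=De^{-\delta C}$. Then $(X,Y,\theta)$ is part of a
solution of \eqref{fbsde} if and only if $M^H$ is a local martingale and
$\theta\cdot b^H=s(b^H)$ a.e.
\end{lemma}

\begin{proof}
The forward equation and the boundary conditions in \eqref{fbsde} are the same as
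\eqref{wealth}. We relate $(Z,\Upsilon)$ and $(\varphi,\psi)$ by
\[
\varphi=\delta(Z-\sigma^\top\theta),\qquad
\psi=e^{\delta(\Upsilon-\theta\cdot\gamma)}-1 .
\]
Under either condition of the lemma,
\[
Y=Y_0-F+\int Z\cdot dW+\chi(\Upsilon)*\tilde N+(\Upsilon-\chi(\Upsilon))*N,
\]
where $F$ is continuous and of finite variation and \eqref{domain} holds. For a
solution of \eqref{fbsde} this is true by definition. If $M^H$ is a local martingale
with integrands $H_-(\varphi,\psi)$, it is the canonical representation of the
semimartingale $Y$ \cite[II.2.34]{JS}, and \eqref{domain} follows from
$\psi\in L^1(\nu)+L^2(\nu)$.

Let $h^\theta$ be the generator with the infimum replaced by
$\Lambda(\theta,Z,\Upsilon)$. On the predictable sets where $|\theta|$ and
$\int_{\{\Upsilon>1\}}e^{\delta\Upsilon}d\nu$ are at most $j$, It\^o's formula gives
\begin{equation}\label{ito}
\frac{dM^H}{H_-}=\varphi\cdot dW+\int\psi\,\tilde N(dt,dz)+\delta(h^\theta dt-dF).
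\end{equation}
Moreover, $\nabla_\theta\Lambda=-b$ with $b=\mu+\sigma\varphi+\int\gamma\psi\,d\nu$.
By convexity, $\theta$ minimizes $\Lambda$ over $\cQ$ if and only if
$\theta\cdot b=s(b)$.

If \eqref{fbsde} holds, then \eqref{ito} shows that $H/B$ is a positive
$\sigma$-martingale, hence a local martingale, and $b^H=H_-b$. This gives the two
conditions. Conversely, the two conditions give $h^\theta=h$ and $dF=h\,dt$ on each
of the sets above. Since $F$ has finite variation, $h$ is integrable and
\eqref{fbsde} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Existence and optimality.} Assume (i) and fix $x$. Take $\hat H$ and $C$ from
Lemma~\ref{lem:foc}, and $(\theta,X)$ from Lemma~\ref{lem:hedge}. By
Lemma~\ref{lem:ito} they give a solution of \eqref{fbsde}. It is regular by
Lemma~\ref{lem:hedge}. The equality in \eqref{foc} gives
\[
-I(C)=-\av{\hat H}=\Phi_x(\hat H)=V(x).
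\]
With \eqref{split}, this proves \eqref{value} and the optimality of \eqref{optimal}.

Let $(\theta',C',X')$ come from another optimal strategy. Then equality holds in
\eqref{fenchel} and in $\av{\hat HC'}\le\beta_x(\hat H)$, and \eqref{split} holds for
this strategy. The first equality gives $C'=C$ a.e.\ and at $T$. The second shows
that the supermartingale of Lemma~\ref{lem:dual} is a martingale, so $X'=X$. Then
$\int(\theta'-\theta)\cdot dR=0$, and (A1) gives $\theta'=\theta$ a.e.

Now take any admissible strategy with $J>-\infty$ and $X'_t=X_t$. The supermartingale
property gives
\[
\E_t\Bigl[\int_t^T\hat Hm(C'-C)\,du+\hat H_T(C'_T-C_T)\Bigr]\le0 .
\]
Since $De^{-\delta C'}\ge\hat H(1-\delta(C'-C))$, its conditional utility is at most
$-A_t\hat H_t/D_t$. The strategy \eqref{optimal} attains this bound. The claim about
bounded wealth is part of Lemma~\ref{lem:dual}.

\emph{Necessity and uniqueness.} Take any regular solution, without assuming (i). Put
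$C=X-Y$ and $H=De^{-\delta C}$. By Lemma~\ref{lem:ito}, $M^H$ is a local martingale
and $\theta\cdot b^H=s(b^H)$. We have $mHC\le K(1+H)-\delta^{-1}H\ln^+H$. So
\eqref{young} and (A2) give
\[
H(mC-\bar w)\le g-\frac1{2\delta}H\ln^+H
\]
for a process $g\ge0$ with $\E\int_0^Tg\,dt<\infty$. By \eqref{parts},
$S^H-\int(s(b^H)\wedge j)\,dt$ is a $\sigma$-submartingale. It is bounded above by a
martingale, so it is a submartingale. Letting $j\to\infty$ we obtain
\[
xH_0+\E\int_0^T\Bigl(s(b^H)+\frac1{2\delta}H\ln^+H\Bigr)dt
\le\E[H_TX_T]+\E\int_0^Tg\,dt<\infty .
\]
Also, $H_T$ and $H_T\ln(H_T/D_T)=-\delta H_TX_T$ are integrable. Thus the entropy and
the penalty of $H$ are finite. Then $\E\int_0^T|k|H\,dt<\infty$, so $M^H$ is
dominated and is a martingale. Hence $H\in\cH$, which proves that (ii) implies (i).

The $\sigma$-martingale $S^H-\int s(b^H)\,dt$ is now dominated, so it is a martingale.
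This gives $\av{HC}=\beta_x(H)$ and $-I(C)=\Phi_x(H)\ge V(x)$. The strategy is
admissible by regularity, so it is the optimal one. This determines $\theta$, $X$
and $Y$, and $Y$ determines $(Z,\Upsilon)$. Thus (i) implies (iii). Clearly (iii)
implies (ii).
\end{proof}

In the decoupled theory, solutions are unique among those with bounded $Y$. The
counterpart here is that wealth and consumption are comparable.

\begin{proposition}\label{prop:path}
Suppose that $r$ and $w$ are bounded and that \textup{(P)} holds. A solution of
\eqref{fbsde} is regular if and only if, with $C=X-Y$ and some constant $K$,
\begin{equation}\label{wedge}
K^{-1}C^+-KC^--K\le X\le KC^+-K^{-1}C^-+K .
\end{equation}
\end{proposition}

\begin{proof}
Now $B$ and $1/B$ are bounded. So for $H\in\cH$ the process $H/B$ is a martingale, and
$H(1+\ln^+H)$ is dominated by Jensen's inequality.

For the regular solution, $C_u-C_t+\delta^{-1}\ln(\hat H_u/\hat H_t)$ is bounded. In
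the formula $\hat H_tX_t=\E_tF_t^{\hat H}$ we use $s\ge0$ and $-y\ln y\le1$. This
gives $X_t\le A_tC_t+K$. Next, apply \eqref{super} to the density $H^0$ from (P). By
\eqref{young},
\[
\frac{H_u^0}{H_t^0}\ln\frac{\hat H_u}{\hat H_t}
\le\Bigl(\frac{H_u^0}{H_t^0}\Bigr)^2+\frac{\hat H_u}{\hat H_t},
\]
and the right side has bounded conditional expectation. This gives
$X_t\ge A^0_tC_t-K$, where $A^0$ is defined like $A$ with $H^0$ in place of $\hat H$.
Both $A$ and $A^0$ lie between positive constants, so \eqref{wedge} holds.

Conversely, let a solution satisfy \eqref{wedge}, and put $H=De^{-\delta C}$. The
processes $HC^+$ and $\delta C^--\ln^+H$ are bounded. Hence, with a new constant,
\begin{gather*}
HX\le K-K^{-1}H\ln^+H,\qquad H(mC-\bar w)\le K,\\
H|X|\le K(1+H\ln^+H).
\end{gather*}
By Lemma~\ref{lem:ito}, \eqref{parts} and (F2), $S^H$ is a submartingale. Optional
stopping shows that $\E[H_\tau\ln^+H_\tau]$ is bounded over all stopping times $\tau$.
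So $H/B$ is a martingale, and both $H(1+\ln^+H)$ and $H|X|$ are dominated. Finally,
for $H'\in\cH$, \eqref{young} gives
\[
H'X^-\le KH'(1+\ln^+H)\le K(1+H'+H'\ln^+H'+H).
\]
The right side is dominated, so the solution is regular.
\end{proof}

\subsection{The dependence on wealth}\label{sec:wealth}

Assume (i). For initial wealth $x$, write $A(x)=A_0$ for the annuity price and
$c(x)=x-Y_0$ for the optimal initial consumption. Let
$G(x)=-\delta^{-1}\ln(-V(x))$. The lower and upper prices of the annuity are
\[
\underline A=\inf_{H\in\cH\setminus\{0\}}\frac{\av H}{H_0},\qquad
\overline A=\sup_{H\in\cH\setminus\{0\}}\frac{\av H}{H_0}.
\]
They lie in $[0,\infty]$. We say that the annuity is \emph{freely replicable} if there
are a portfolio $\vartheta$ with $\R\vartheta\subset\cQ$ a.e.\ and a process $P$ with
\begin{equation}\label{annuity}
dP=(kP-m)\,dt+\vartheta\cdot dR,\qquad P_T=1,
\end{equation}
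such that $HP$ is dominated for each $H\in\cH$. The last condition holds when $P$ is
bounded.

\begin{theorem}\label{thm:wealth}
Assume \textup{(A1)--(A3)} and \textup{(i)}. The function $G$ is concave, $1/A(x)$ is a
supergradient of $G$ at $x$, and
\begin{equation}\label{cG}
c(x)=G(x)+\delta^{-1}\ln A(x).
\end{equation}
The function $A$ is nondecreasing, with limits $\underline A$ at $-\infty$ and
$\overline A$ at $+\infty$. Moreover, the following are equivalent.
\begin{itemize}
\item[(a)] $V$ is exponential-affine, that is, $G$ is affine on $\R$.
\item[(b)] $c$ is affine on $\R$.
\item[(c)] $\underline A=\overline A$.
\item[(d)] The annuity is freely replicable.
\end{itemize}
In that case $V(x)=V(0)e^{-\delta x/P_0}$.
\end{theorem}

For bounded portfolios, as in \cite{GK}, and bounded coefficients, the two limits are
explicit.

\begin{corollary}\label{cor:compact}
Suppose that $\cQ$ is uniformly bounded and that $r$, $\mu$ and $\Sigma$ are bounded.
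Let $\Xi=\int_0^TB_tm_t\,dt+B_T$. Then
\[
\lim_{x\to+\infty}\frac{c(x)}x=\frac1{\esssup\Xi},\qquad
\lim_{x\to-\infty}\frac{c(x)}x=\frac1{\essinf\Xi},
\]
and $V$ is exponential-affine if and only if $\Xi$ is a.s.\ constant.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:wealth}]
Minimizing $\Phi_x(aH)$ over $a>0$ in Lemma~\ref{lem:dual} gives
\begin{equation}\label{envelope}
G(x)=\min\bigl\{\beta_x(H)+\delta^{-1}\av{H\ln(H/D)}:\ H\in\cH,\ \av H=1\bigr\}.
\end{equation}
The minimum is attained at $\hat H/\av{\hat H}$. Each function of $x$ in
\eqref{envelope} is affine with slope $H_0$, and the minimizing one has slope
$1/A(x)$. So $G$ is concave, $1/A(x)$ is a supergradient, and $A$ is nondecreasing.
As $x\to+\infty$, the limit of $1/A(x)$ equals that of $G(x)/x$, which is at most
every slope in \eqref{envelope}. Since $1/A(x)$ is itself such a slope,
$A(x)\to\overline A$. The limit at $-\infty$ follows in the same way. Formula
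\eqref{cG} restates \eqref{value}. These facts show that $c$ is strictly increasing,
that (a) and (c) are equivalent, and that (a) implies (b).

\emph{(b) implies (a).} For $x>0$ consider the admissible strategy given by
\begin{equation}\label{simple}
\theta=0,\qquad X_t=\frac x{B_t}\Bigl(1-\frac t{2T}\Bigr),\qquad
m_tC_t=\bar w_t+\frac x{2TB_t}\ \ (t<T),\qquad C_T=X_T .
\end{equation}
By dominated convergence, $I(C)\to0$ as $x\to\infty$. So $V(+\infty)=0$. The function
$V=-e^{-\delta G}$ is locally Lipschitz, and \eqref{cG} gives
$V'(x)=\delta e^{-\delta c(x)}$ for almost all $x$. If $c$ is affine with slope
$\alpha>0$, integration yields $V=-e^{-\delta c}/\alpha$.

\emph{(d) implies (c).} Let $H\in\cH$. Since $s(b^H)<\infty$ and
$\R\vartheta\subset\cQ$, we have $\vartheta\cdot b^H=0$ a.e. As in \eqref{parts},
$HP+\int Hm\,dt$ is a $\sigma$-martingale. It is dominated, so $\av H=H_0P_0$. This
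proves (c), and also the last formula of the theorem.

\emph{(c) implies (d).} Let $a=\underline A=\overline A$, so that $\av H=aH_0$ on
$\cH$. Fix $x$, and take $\hat H$ and $C$ from Lemma~\ref{lem:foc}. For each integer
$j$, the process $C+j$ satisfies \eqref{foc} with the same $\hat H$ and with initial
wealth $x+ja$. Lemma~\ref{lem:hedge} gives portfolios $\theta^j$ with wealth
$X^j_t=X^0_t+jA_t$. Subtracting the wealth equations shows that $P_t=A_t$ solves
\eqref{annuity} with $\vartheta=\theta^1-\theta^0$. It also shows that
$\int(\theta^j-\theta^0-j\vartheta)\cdot dR=0$. By (A1),
\[
\theta^0+j\vartheta=\theta^j\in\cQ\quad\text{a.e., for all }j\in\mathbb Z .
\]
As $\cQ$ is closed, convex and contains $0$, it follows that
$\R\vartheta\subset\cQ$. For $H\in\cH$, the process $HP+\int Hm\,dt$ is now a
nonnegative $\sigma$-martingale, hence a supermartingale. Its terminal expectation
$\av H$ equals its initial value $aH_0$. So it is a martingale, and it dominates $HP$.
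\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:compact}]
For $H\in\cH\setminus\{0\}$ the process $L=H/B$ is a martingale, and
$\av H/H_0=\E[L_T\Xi]/\E[L_T]$. Conversely, let $L$ be a bounded nonnegative
martingale. Its integrands are square integrable, so $\E\int_0^T|b^{BL}|\,dt<\infty$
and $BL\in\cH$. Taking for $L_T$ the indicator of an event gives
$\overline A=\esssup\Xi$ and $\underline A=\essinf\Xi$. Both lie in $(0,\infty)$, so
$c-G$ is bounded by \eqref{cG}. The claims follow from Theorem~\ref{thm:wealth}.
\end{proof}

\begin{remark}
If $r$ and $\eta$ are deterministic, or if the annuity has a bounded price and is
traded without constraint, then (d) holds. This agrees with \cite{CH,WZ}. For constant
$r$ and $\eta$,
\[
P_0=1+(1-r)\int_0^Te^{-(r+\eta)t}\,dt ,
\]
and the absolute risk aversion of $V$ is $\delta/P_0$. So in this case the formula
$V(x)=-e^{-\delta(x-Y_0)}$ of \cite[Theorem~3.1]{GK} can hold with $Y_0$ independent
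of $x$ only if $r=1$.
\end{remark}

\subsection{The Gaussian real rate case}

We now let the real rate come from a forward curve with deterministic coefficients and
no jumps:
\begin{equation}\label{gauss}
r_t=f(t)+\int_0^t\varsigma(u,t)\cdot dW_u,\qquad
v=\max_{t\le T}\operatorname{Var}\Bigl(\int_0^tr_u\,du\Bigr),
\end{equation}
where $f$ and $\varsigma$ are bounded Borel functions. This includes the Vasicek and
Ho--Lee models. The risky assets may still jump.

\begin{theorem}\label{thm:gauss}
Assume \textup{(A1)--(A3)} and \eqref{gauss} with $v>0$. Suppose that $\cQ$ is uniformly
bounded, that $\sigma$ and $w$ are bounded, and that $|\mu|\le K(1+|r|)$. Then
\textup{(i)} holds and
\[
\lim_{x\to+\infty}\frac{c(x)}{(\ln x)^2}
=\lim_{x\to+\infty}\frac{G(x)}{(\ln x)^2}=\frac1{2\delta v}.
\]
\end{theorem}

\begin{proof}
Condition (i) holds because $B\in\cH$. By the stochastic Fubini theorem,
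\[
g_t:=-\int_0^t(r_u-f(u))\,du=\int_0^t\Gamma(u,t)\cdot dW_u,\qquad
\Gamma(u,t)=-\int_u^t\varsigma(u,t')\,dt' .
\]
We have $K^{-1}e^{g_t}\le B_t\le Ke^{g_t}$ and $\|g_t-g_{t'}\|_{L^2}\le K|t-t'|$.

\emph{Lower bound.} The strategy \eqref{simple} has $C_t\ge K^{-1}xe^{-g_t}-K$. Fix
$\varepsilon\in(0,1)$ and split according to whether $g_t>(1-\varepsilon)\ln x$. For
$x>1$, the Gaussian tail bound gives
\[
-V(x)\le I(C)\le K\exp\Bigl(-\frac{(1-\varepsilon)^2(\ln x)^2}{2v}\Bigr)
+K\exp(-\delta x^\varepsilon/K).
\]
Hence $\liminf_{x\to\infty}G(x)/(\ln x)^2\ge1/(2\delta v)$.

\emph{Upper bound.} Choose $t^*$ with $\operatorname{Var}(g_{t^*})=v$. For large $x$, put
\begin{gather*}
a=\frac{\ln x+2\ln\ln x}{v},\qquad \varphi_u=a\,\Gamma(u,t^*)\one_{\{u\le t^*\}},\\
L=\mathcal E\Bigl(\int\varphi\cdot dW\Bigr),\qquad H=\frac{BL}{\av{BL}} .
\end{gather*}
The variable $\sup_tH_t$ has all moments, and $b^H=H(\mu+\sigma\varphi)$. So $H\in\cH$
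and $s(b^H)\le KH(a+|r|)$. Here and below, $K$ does not depend on $x$. We have
\[
\E[e^{g_t}L_t]\ge\exp\bigl(a\operatorname{Cov}(g_t,g_{t^*})\bigr)
\ge\exp(av-Ka|t-t^*|).
\]
Integrating over $[t^*-1/a,t^*]$ gives $\av{BL}\ge e^{av}/(Ka)\ge x$ for large $x$. In
particular, $xH_0\le1$.

Let
\[
\Psi_t=|r_t|+|g_t|+\Bigl|\int_0^t\varphi_u\cdot(dW_u-\varphi_u\,du)\Bigr| .
\]
Since $\int_0^T|\varphi|^2du=a^2v$ and $\av{BL}\ge1$, we have
$\ln(H_t/D_t)\le a^2v/2+\Psi_t+K$. Fix $t$ and consider the probability measure with
density proportional to $e^{g_t}L_t$. Under it, $W$ has the deterministic drift
$\varphi+\Gamma(\cdot,t)$ on $[0,t]$. The three variables in the definition of $\Psi_t$
are then Gaussian, with means and standard deviations at most $Ka$ in absolute value.
Thus $\E[B_tL_t\Psi_t]\le Ka\,\E[B_tL_t]$, and so $\av{H\Psi}\le Ka$.

It follows that $\beta_x(H)\le Ka$ and $\av{H\ln(H/D)}\le a^2v/2+Ka$. By
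\eqref{envelope},
\[
\delta G(x)\le\frac{a^2v}2+Ka=(1+o(1))\frac{(\ln x)^2}{2v}.
\]

\emph{Consumption.} For large $x$, the supergradient inequality gives
$1\le G(x^2)-G(x)\le x^2/A(x)$. Hence $A(0)\le A(x)\le x^2$. By \eqref{cG},
$c(x)=G(x)+O(\ln x)$.
\end{proof}

\section{Conclusion}

With unhedgeable real rates, the exponential utility problem of \cite{GK} is governed by
a fully coupled FBSDE with jumps. Under (A1)--(A3), we found the exact condition for this
system to have a unique regular solution, and we obtained the optimal strategy and the
value from it. The value function is exponential-affine in wealth exactly when the annuity
is freely replicable. Otherwise optimal consumption is nonlinear in wealth, and in the
Gaussian setting of Theorem~\ref{thm:gauss} it grows only like the squared logarithm. Our
proofs use the convexity of the portfolio constraint and the absence of constraints on
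consumption and premiums. We have not treated the coupled problem without these two
assumptions.

\end{document}
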